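\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\area}{area}

\title{Sharp gain conditions and rates for distributed Nash equilibrium seeking in constrained aggregative games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Projected gradient play with average tracking is studied for constrained, strongly monotone aggregative games over weight-balanced digraphs. Exponential convergence is proved under one inequality on the ratio of the two gains, with no separate bound on either gain and no Lipschitz assumption on the pseudo-gradient. For potential games, and for aggregative variational inequalities, matching examples give the exact worst-case threshold and the exact worst-case rate. For general games, the threshold is determined within a factor of four.
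\end{abstract}

\section{Introduction}

In an aggregative game, each cost depends on the player's own decision and on an average of contributions from all players. When no coordinator broadcasts this average, the players must estimate it over a network while they adjust their decisions \cite{Koshal}. A basic question is how fast they can adjust before the estimation error destroys convergence.

Liang, Yi, Hong and Peng \cite{LYHP} combined projected gradient play, with gain $\alpha$, and average tracking, with gain $\beta$. Their main theorem states exponential convergence on weight-balanced digraphs when
\begin{equation}\label{eq:old}
\beta\lambda_2>\frac{2c}{\mu},\qquad 0<\alpha<\frac{2\mu\beta\lambda_2-4c}{\kappa^2\beta\lambda_2+2\mu c}.
\end{equation}
Here $\mu$ and $\kappa$ are strong monotonicity and Lipschitz constants of the pseudo-gradient, $c$ measures the coupling through the aggregate, and $\lambda_2$ is the connectivity of the graph. In particular, \eqref{eq:old} requires $\alpha<2\mu/\kappa^2$ however fast the network is.

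Later work treated unbalanced digraphs \cite{Zhu}, discrete time \cite{Carnevale}, and jointly connected switching networks \cite{LiuHuang}. The exponential convergence theorems in \cite{Carnevale,LiuHuang} keep both the Lipschitz assumption and a bound on the gradient step; in \cite{LiuHuang} this bound is again $2\mu/\kappa^2$. Bianchi and Grammatico \cite{BG} obtained a gain condition in which only the coupling constant appears in place of $\kappa$. It concerns different, discontinuous dynamics, with undirected graphs, affine aggregation and Lipschitz game mappings. All these conditions are sufficient ones. Exact worst-case rates have recently been obtained for gradient tracking in distributed optimization \cite{Tian}, but we know of no such result for the dynamics of \cite{LYHP}.

We keep the algorithm of \cite{LYHP} unchanged. The quantity that replaces $\kappa$ is a bound $\nu$ on the rotational part of the pseudo-gradient. One can take $\nu=0$ in a potential game and $\nu<c$ in every game. Our contributions are the following.
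\begin{itemize}
\item Exponential convergence holds whenever
\begin{equation}\label{eq:new}
\alpha\,c\,\sqrt{\mu^2+\nu^2}<\mu\,\beta\lambda_2 ,
\end{equation}
for arbitrary closed convex strategy sets and a merely continuous pseudo-gradient. This region strictly contains \eqref{eq:old}, and it includes arbitrarily large $\alpha$ and arbitrarily small $\beta$. Every rate below $\min\{\gamma^*,1/2\}$ is achieved, where $\gamma^*$ is given by a scalar inequality (Theorem~\ref{thm:main}).
\item Both \eqref{eq:new} and the rate $\min\{\gamma^*,1/2\}$ are exact in the worst case for potential games, and for aggregative variational inequalities with any $\nu$ (Theorem~\ref{thm:sharp}). For general games a gap remains: our examples match the bounds with $c-\nu$ in place of $c$. This fixes the threshold within a factor of four. With a factor-two margin in the gain condition, it also shows that the worst-case rate is of order $\min\{1,\alpha\mu,\beta\lambda_2\}$ (Corollary~\ref{cor:games}).
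\end{itemize}

The main tool is a sharp bound on the gain from a gradient error to the \emph{velocity} of projected gradient play. It is proved by testing the projection against an average of future points of the trajectory. This is a time-domain use of the noncausal multipliers of O'Shea, Zames and Falb \cite{OShea,ZF}; see \cite{HJ} for integral quadratic constraints applied to proximal flows. Small-gain arguments in exponentially weighted norms were used for distributed optimization in \cite{NOS}.

Section 2 fixes notation, and Section 3 states the problem. Section 4 proves the convergence and sharpness theorems. Section 5 evaluates the bounds on an example, and Section 6 concludes.

\section{Preliminaries}

We write $\|\cdot\|$ for the Euclidean norm, $\col$ for stacking, and $\one_N$ for the all-ones vector. For a signal on $[0,T]$, put
\[
\|f\|_\gamma=\Big(\int_0^Te^{2\gamma t}\|f(t)\|^2dt\Big)^{1/2}.
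\]

Let $\Omega\subseteq\R^n$ be nonempty, closed and convex. The projection $p=P_\Omega(u)$ is the point of $\Omega$ characterized by
\begin{equation}\label{eq:proj}
(p-u)^T(p-w)\le0\qquad\forall\,w\in\Omega.
\end{equation}
A map $F:\Omega\to\R^n$ is \emph{$\mu$-strongly monotone} if $(x-z)^T(F(x)-F(z))\ge\mu\|x-z\|^2$ on $\Omega$. If $\mu>0$ and $F$ is continuous, there is a unique $x^*\in\Omega$ with $F(x^*)^T(w-x^*)\ge0$ for all $w\in\Omega$ \cite[Theorem 2.3.3]{FP}. For each $\alpha>0$, this \emph{variational inequality} is equivalent to $x^*=P_\Omega(x^*-\alpha F(x^*))$.

For continuous $F$ and $p,q\in\Omega$, let $I(p,q)=\int_0^1F(p+s(q-p))^T(q-p)\,ds$.

\begin{definition}
The map $F$ has \emph{asymmetry at most $\nu$} if, for every triangle with vertices $p,q,r\in\Omega$,
\begin{equation}\label{eq:circ}
|I(p,q)+I(q,r)+I(r,p)|\le2\nu\area(p,q,r).
\end{equation}
\end{definition}

Gradient maps have asymmetry zero. For $F(x)=Mx$, the sum in \eqref{eq:circ} equals $\frac12(r-p)^T(M-M^T)(q-p)$, so one can take $\nu=\frac12\|M-M^T\|$.

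A digraph on $N$ nodes has weights $a_{ij}\ge0$, with $a_{ij}>0$ when $i$ receives from $j$. Its Laplacian is given by $(Lu)_i=\sum_ja_{ij}(u_i-u_j)$, and it is \emph{weight-balanced} if $\one_N^TL=0$. Suppose it is also strongly connected, and let $\lambda_2$ be the smallest positive eigenvalue of $\frac12(L+L^T)$. Then $\one_N^\perp$ is invariant under $L$, and $u^TLu\ge\lambda_2\|u\|^2$ on it. Hence
\begin{equation}\label{eq:semigroup}
\|e^{-tL}u\|\le e^{-\lambda_2t}\|u\|\qquad(u\perp\one_N,\ t\ge0).
\end{equation}

One of our examples uses the following theorem of Azagra and Mudarra \cite{AM}; see \cite{THG} for finite sets.

\begin{lemma}\label{lem:ext}
Let $S\subseteq\R^n$, $\psi:S\to\R$ and $g:S\to\R^n$. Suppose that, for some $\varepsilon>0$ and all $x,z\in S$,
\[
\psi(z)-\psi(x)-g(x)^T(z-x)\ge\varepsilon\|g(z)-g(x)\|^2 .
\]
Then some convex function on $\R^n$ with Lipschitz gradient has value $\psi$ and gradient $g$ on $S$.
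\end{lemma}

\section{Problem Formulation}

There are $N\ge2$ players. Player $i$ chooses $x_i\in\Omega_i\subseteq\R^{n_i}$ to minimize $J_i(x_i,x_{-i})=\vartheta_i(x_i,\sigma(x))$, where
\[
x=\col(x_1,\dots,x_N)\in\Omega=\prod_i\Omega_i,\qquad \sigma(x)=\frac1N\sum_{i=1}^N\varphi_i(x_i)\in\R^m .
\]
A \emph{Nash equilibrium} is a profile in $\Omega$ at which each $x_i$ minimizes $J_i(\cdot,x_{-i})$ over $\Omega_i$. Player $i$ evaluates its gradient at an estimate $\eta_i$ of $\sigma(x)$ through a map $G_i:\Omega_i\times\R^m\to\R^{n_i}$. Put
\[
G(x,\eta)=\col(G_i(x_i,\eta_i)),\qquad \varphi(x)=\col(\varphi_i(x_i)),\qquad F(x)=G(x,\one_N\otimes\sigma(x)).
\]
We use the following assumptions, with $\mu,\kappa_2,\kappa_3>0$.

\medskip
\noindent\textbf{A1}: Each $\Omega_i$ is nonempty, closed and convex.\\
\textbf{A2}: Each $J_i$ is differentiable in $x_i$, with $\nabla_{x_i}J_i(x)=G_i(x_i,\sigma(x))$ on $\Omega$.\\
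\textbf{A3}: $F$ is $\mu$-strongly monotone on $\Omega$.\\
\textbf{A4}: Each $G_i$ is continuous, and is $\kappa_2$-Lipschitz in $\eta_i$. Each $\varphi_i$ is $\kappa_3$-Lipschitz on $\Omega_i$.\\
\textbf{A5}: The graph is strongly connected and weight-balanced.
\medskip

Throughout, $c=\kappa_2\kappa_3$. The hypotheses of \cite{LYHP} imply these. That paper also requires $\varphi_i$ to be differentiable and $G$ to be $\kappa_1$-Lipschitz in $x$, and it uses $\kappa=\kappa_1+c$ in \eqref{eq:old}.

We call data $(\Omega_i,\varphi_i,G_i)$ satisfying \textbf{A1}, \textbf{A3} and \textbf{A4} an \emph{aggregative variational inequality}, and denote its solution by $x^*$. We call it a \emph{game} if \textbf{A2} also holds. In a game each $J_i(\cdot,x_{-i})$ is convex by \textbf{A3}, so $x^*$ is the unique Nash equilibrium. The games of asymmetry zero are the exact potential games.

The next lemma shows that the asymmetry of a game is controlled by the coupling alone.

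\begin{lemma}\label{lem:nu}
Under \textbf{A1}--\textbf{A4}, $F$ has asymmetry at most $(1-1/N)c$. If $F$ is $\kappa$-Lipschitz with $\kappa\ge\mu$, it also has asymmetry at most $\sqrt{\kappa^2-\mu^2}$.
\end{lemma}

\begin{proof}
In both cases we have a function $\Psi(x,w)$ on $\Omega\times\Omega$ such that $\nabla_x\Psi$ is continuous, equals $F(x)$ at $w=x$, and is $\nu$-Lipschitz in $w$, where $\nu$ is the claimed bound. For the first claim take the Nikaido--Isoda type function $\Psi(x,w)=\sum_iJ_i(x_i,w_{-i})$, and use $\|(\one_N\one_N^T-I_N)/N\|=1-1/N$. For the second take $\Psi(x,w)=\frac\mu2\|x\|^2+x^T(F(w)-\mu w)$, and use \textbf{A3}.

The mixed difference $M_p(q,r)=\Psi(q,r)-\Psi(p,r)-\Psi(q,p)+\Psi(p,p)$ is at most $\nu\|q-p\|\|r-p\|$ in absolute value. Define
\[
\tilde I(p,q)=\tfrac12\big[\Psi(q,p)-\Psi(p,p)+\Psi(q,q)-\Psi(p,q)\big].
\]
Then $\tilde I$ is antisymmetric, $\tilde I(p,q)=I(p,q)+o(\|q-p\|)$ uniformly on compact sets, and
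\[
|\tilde I(p,q)+\tilde I(q,r)+\tilde I(r,p)|=\tfrac12|M_p(r,q)-M_p(q,r)|\le\nu\|q-p\|\|r-p\|.
\]
If the angle at $p$ is right, the last bound equals $2\nu\area(p,q,r)$. Divide a right triangle into $k^2$ congruent right triangles and add these bounds. The interior edges cancel, and $k\to\infty$ gives \eqref{eq:circ}. Any nondegenerate triangle is split into two right triangles by an altitude. For a degenerate triangle, both sides of \eqref{eq:circ} vanish.
\end{proof}

Our goal is to find the gains for which convergence is guaranteed by the constants $\mu,\kappa_2,\kappa_3,\nu,\lambda_2$, and the rate that these constants guarantee.

\section{Main Results}

We recall the algorithm, prove its convergence, and then construct the matching examples.

\subsection{Algorithm}

For gains $\alpha,\beta>0$, the algorithm of \cite{LYHP} is
\begin{equation}\label{eq:alg}
\left\{\begin{aligned}
\dot x_i&=P_{\Omega_i}\big(x_i-\alpha G_i(x_i,\eta_i)\big)-x_i,&&x_i(0)\in\Omega_i,\\
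\dot\theta_i&=\beta\sum_{j}a_{ij}(\eta_j-\eta_i),&&\theta_i(0)=0,\\
\eta_i&=\theta_i+\varphi_i(x_i).
\end{aligned}\right.
\end{equation}
Extend $G$ and $\varphi$ outside $\Omega$ by composing with $P_\Omega$. Peano's theorem then gives local $C^1$ solutions. Since $p=x+\dot x\in\Omega$, we have $x(t)=e^{-t}x(0)+\int_0^te^{s-t}p(s)\,ds\in\Omega$. Uniqueness is not needed, as our estimates hold for every maximal solution.

Put $b=\beta\lambda_2$. The rate is governed by the condition
\begin{equation}\label{eq:adm}
\rho<1,\qquad \gamma+\rho\sqrt{\gamma^2+\frac{\alpha^2\nu^2}{1-\rho^2}}<\alpha\mu .
\end{equation}
Call $\gamma\in[0,b)$ \emph{admissible} if \eqref{eq:adm} holds with $\rho=\alpha c/(b-\gamma)$. Zero is admissible exactly when \eqref{eq:new} holds. Both left-hand sides in \eqref{eq:adm} increase strictly with $\gamma$, so the admissible numbers then form an interval $[0,\gamma^*)$. We write $\gamma^*(c)$ when $c$ varies. Since $\gamma^*\le b-\alpha c$ and $\gamma^*(1+\alpha c/b)\le\alpha\mu$,
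\begin{equation}\label{eq:gstar}
0<\gamma^*<\min\{\alpha\mu,b\}.
\end{equation}
For $\nu=0$, condition \eqref{eq:new} reads $\alpha c<b$, and
\[
\gamma^*=\min\Big\{b-\alpha c,\ \tfrac12\Big(b+\alpha\mu+\alpha c-\sqrt{(b+\alpha\mu+\alpha c)^2-4\alpha\mu b}\Big)\Big\}.
\]

\subsection{Analysis}

Let $y=\eta-\one_N\otimes\sigma(x)$ and $\Pi=(I_N-\one_N\one_N^T/N)\otimes I_m$. Weight balance gives $\sum_i\theta_i\equiv0$, so $y=\theta+\Pi\varphi(x)$ lies in the range of $\Pi$. With $d=G(x,\eta)-F(x)$, the algorithm is an interconnection of two subsystems:
\begin{align}
\dot x&=P_\Omega\big(x-\alpha(F(x)+d)\big)-x,&\|d\|&\le\kappa_2\|y\|,\label{eq:x}\\
\dot y&=-\beta(L\otimes I_m)y+\Pi\tfrac{d}{dt}\varphi(x),&\|\tfrac{d}{dt}\varphi(x)\|&\le\kappa_3\|\dot x\|.\label{eq:y}
\end{align}
The second line holds almost everywhere. Its input is the velocity $\dot x$, so we estimate the gain from $d$ to $\dot x$ in \eqref{eq:x}. We begin with a scalar inequality.

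\begin{lemma}\label{lem:alg}
Let $0<\rho<1$, $\bar\mu>0$ and $\bar\nu,\gamma\ge0$, and put $\Delta=\bar\mu^2-\rho^2\gamma^2-\rho^2\bar\nu^2/(1-\rho^2)$. For $X,Y\ge0$ and $Z=X-\bar\nu Y/(1-\rho^2)$,
\begin{equation}\label{eq:square}
\bar\mu^2Y^2+(X-\bar\nu Y)^2-\rho^2(X^2+\gamma^2Y^2)=(1-\rho^2)Z^2+\Delta Y^2 .
\end{equation}
If $\Delta\ge0$ and $A=\bar\mu/\rho^2$, then
\[
Q:=X^2+A\bar\mu Y^2-\bar\nu XY\ \ge\ \rho RS,\qquad R=\sqrt{X^2+A^2Y^2},\quad S=\sqrt{X^2+\gamma^2Y^2}.
\]
\end{lemma}

\begin{proof}
Identity \eqref{eq:square} follows by expansion. If $\Delta\ge0$, then $\bar\nu^2\le A\bar\mu$, so $Q\ge0$. The vectors $(AY,X)$ and $(\bar\mu Y,X-\bar\nu Y)$ have inner product $Q$ and determinant $(1-\rho^2)AYZ$. Lagrange's identity and \eqref{eq:square} give
\[
Q^2-\rho^2R^2S^2\ge(1-\rho^2)Z^2\big(R^2-(1-\rho^2)A^2Y^2\big)\ge0.\qedhere
\]
\end{proof}

For $\gamma<\alpha\mu$, we measure the initial error by Fukushima's regularized gap function \cite{Fuk},
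\[
\Gamma(x)=\max_{z\in\Omega}\Big\{\alpha F(x)^T(x-z)-\frac{\alpha\mu-\gamma}2\|x-z\|^2\Big\}.
\]
It is finite, continuous and nonnegative on $\Omega$, and it vanishes at $x^*$.

\begin{lemma}\label{lem:gain}
Let $F$ be continuous and $\mu$-strongly monotone on $\Omega$, with asymmetry at most $\nu$. Let $0<\gamma\le\frac12$ and $\rho\ge0$ satisfy \eqref{eq:adm}. Suppose that $x:[0,T]\to\Omega$ solves the differential equation in \eqref{eq:x} with a continuous input $d$, and that
\[
\alpha\|d\|_\gamma\le\rho\|\dot x\|_\gamma+d_0,\qquad d_0\ge0 .
\]
Then $\|\dot x\|_\gamma\le C\big(\sqrt{\Gamma(x(0))}+d_0\big)$, where $C$ depends only on $\alpha,\mu,\nu,\gamma,\rho$.
\end{lemma}

\begin{proof}
Choose $\rho_1\in(\rho,1)$ for which \eqref{eq:adm} still holds. Put $\bar\mu=\alpha\mu-\gamma$, $\bar\nu=\alpha\nu$, $A=\bar\mu/\rho_1^2$ and $a=A-\gamma$. Since $\bar\mu>\rho_1\gamma$, we have $a>0$.

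\emph{Step 1: a feasible test point.} Define the forward average
\[
z(t)=e^{-a(T-t)}x(T)+\int_t^Tae^{-a(s-t)}x(s)\,ds\in\Omega,
\]
and let $v=x-z$. Then $\dot z=-av$, $\dot x=\dot v-av$ and $v(T)=0$. Let $p=x+\dot x\in\Omega$ and $\tilde p=x-(a+1)v$. Differentiation gives $\dot{\tilde p}=a(\tilde p-p)$, and $\tilde p(T)=x(T)$. Hence
\[
\tilde p(t)=e^{-a(T-t)}x(T)+\int_t^Tae^{-a(s-t)}p(s)\,ds\in\Omega .
\]
As $2\gamma\le1$, the point $w=x-(a+2\gamma)v$ lies on the segment from $x$ to $\tilde p$, and so in $\Omega$. Using it in \eqref{eq:proj} gives
\begin{equation}\label{eq:test}
(\dot x+\alpha F(x)+\alpha d)^Tq\le0,\qquad q:=p-w=\dot v+2\gamma v .
\end{equation}

\emph{Step 2: the term containing $F$.} Let $\Lambda(t)=I(z(t),x(t))$, and write $x_+,z_+$ for the values at time $t+h$, $h>0$. Applying \eqref{eq:circ} to two triangles gives
\[
\big|\Lambda(t+h)-\Lambda(t)-I(x,x_+)+I(z,z_+)\big|\le2\nu\big(\area(z_+,x,x_+)+\area(z,z_+,x)\big).
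\]
Thus $\Lambda$ is Lipschitz on $[0,T]$. The second area is $o(h)$, because $\dot z$ is parallel to $v$. Twice the first is, up to $o(h)$, the area of the parallelogram spanned by $v$ and $h\dot x$. That area is unchanged when $\dot x$ is replaced by $\dot x+Av=\dot v+\gamma v$. Therefore, almost everywhere,
\begin{align*}
\dot\Lambda&\le F(x)^T\dot x-F(z)^T\dot z+\nu\|v\|\|\dot v+\gamma v\|\\
&=F(x)^T\dot v-a(F(x)-F(z))^Tv+\nu\|v\|\|\dot v+\gamma v\|.
\end{align*}
Strong monotonicity gives $(F(x)-F(z))^Tv\ge\mu\|v\|^2$ and, after integration along the segment,
\begin{equation}\label{eq:Lam}
\Lambda\le F(x)^Tv-\tfrac\mu2\|v\|^2 .
\end{equation}
Combining these estimates,
\begin{equation}\label{eq:Fq}
F(x)^Tq\ge\dot\Lambda+2\gamma\Lambda+A\mu\|v\|^2-\nu\|v\|\|\dot v+\gamma v\|.
\end{equation}

\emph{Step 3: integration.} Let $V=e^{\gamma t}v$, $v_0=v(0)$, $X=\|\dot v+\gamma v\|_\gamma$ and $Y=\|v\|_\gamma$. Define $Q,R,S$ as in Lemma~\ref{lem:alg}, with $\rho_1$ in place of $\rho$. We have
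\[
e^{\gamma t}\dot x=\dot V-AV,\qquad e^{\gamma t}q=\dot V+\gamma V,\qquad\int_0^TV^T\dot V\,dt=-\tfrac12\|v_0\|^2 .
\]
With $E=\|\dot x\|_\gamma$, it follows that
\[
E^2=R^2+A\|v_0\|^2,\qquad\|q\|_\gamma\le S,\qquad\int_0^Te^{2\gamma t}\dot x^Tq\,dt=X^2-A\gamma Y^2+\tfrac a2\|v_0\|^2 .
\]
Also $\Lambda(T)=0$, and \eqref{eq:Lam} gives $\alpha\Lambda(0)\le\Gamma(x(0))-\frac\gamma2\|v_0\|^2$. Multiply \eqref{eq:test} by $e^{2\gamma t}$, insert \eqref{eq:Fq}, and integrate. The Cauchy--Schwarz inequality yields
\[
Q+\tfrac A2\|v_0\|^2\le\Gamma(x(0))+(\rho E+d_0)S .
\]
Lemma~\ref{lem:alg} gives $Q\ge\rho_1RS$. Since $S\le R\le E$, we have $(E-R)S\le\frac12(E^2-R^2)=\frac A2\|v_0\|^2$. Hence
\[
(\rho_1-\rho)ES+(1-\rho_1)\tfrac A2\|v_0\|^2\le\Gamma(x(0))+d_0E .
\]
Finally $ES\ge(\gamma/A)R^2$. With $\delta=\min\{(\rho_1-\rho)\gamma/A,\,(1-\rho_1)/2\}$ we obtain $\delta E^2\le\Gamma(x(0))+d_0E$. Therefore $E\le\sqrt{\Gamma(x(0))/\delta}+d_0/\delta$.
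\end{proof}

We can now state the convergence theorem.

\begin{theorem}\label{thm:main}
Assume \textbf{A1} and \textbf{A3}--\textbf{A5}, and let $F$ have asymmetry at most $\nu$; for a game one may take $\nu=(1-1/N)c$. Suppose that \eqref{eq:new} holds. Let $0<\gamma<\gamma^*$ and $\gamma\le\frac12$. Then every maximal solution of \eqref{eq:alg} exists for all $t\ge0$ and satisfies
\[
\|x(t)-x^*\|+\|\eta(t)-\one_N\otimes\sigma(x^*)\|\le C\big(\sqrt{\Gamma(x(0))}+\|y(0)\|\big)e^{-\gamma t}.
\]
The constant $C$ depends only on $\alpha,b,\gamma,\mu,\nu,\kappa_2,\kappa_3$.
\end{theorem}

\begin{proof}
Fix $T$ in the interval of existence. By \eqref{eq:semigroup} and \eqref{eq:y},
\begin{equation}\label{eq:conv}
\|y(t)\|\le e^{-bt}\|y(0)\|+\kappa_3\int_0^te^{-b(t-s)}\|\dot x(s)\|\,ds .
\end{equation}
Young's convolution inequality then gives
\[
\alpha\|d\|_\gamma\le\frac{\alpha c}{b-\gamma}\|\dot x\|_\gamma+\frac{\alpha\kappa_2\|y(0)\|}{\sqrt{2(b-\gamma)}} .
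\]
As $\gamma$ is admissible, Lemma~\ref{lem:gain} gives $\|\dot x\|_\gamma\le E_0:=C'(\sqrt{\Gamma(x(0))}+\|y(0)\|)$, with $C'$ independent of $T$. The Cauchy--Schwarz inequality and \eqref{eq:conv} now show that, for $0\le t\le T$,
\[
\|x(T)-x(t)\|\le\frac{E_0}{\sqrt{2\gamma}}e^{-\gamma t},\qquad
\|y(t)\|\le\Big(\|y(0)\|+\frac{\kappa_3E_0}{\sqrt{2(b-\gamma)}}\Big)e^{-\gamma t}.
\]
Thus $x$ and $\theta=y-\Pi\varphi(x)$ are bounded, and the solution is global. Moreover, $y\to0$, and $x$ tends to some $x_\infty\in\Omega$ at rate $\gamma$.

By continuity, $\dot x\to P_\Omega(x_\infty-\alpha F(x_\infty))-x_\infty$. This limit is zero because $x$ is bounded, so $x_\infty=x^*$. The estimate for $\eta$ follows from $\|\eta-\one_N\otimes\sigma(x^*)\|\le\|y\|+\kappa_3\|x-x^*\|$.
\end{proof}

\begin{remark}
Under the hypotheses of \cite{LYHP}, with $\Omega$ not a single point, Lemma~\ref{lem:nu} lets us take $\sqrt{\mu^2+\nu^2}\le\kappa$. Condition \eqref{eq:old} gives $\alpha\kappa<2$ and $2c<\mu b$, so it implies \eqref{eq:new}. The decay rate obtained there for $\|x-x^*\|$ is at most
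\[
\frac{2\alpha\mu-\alpha^2\kappa^2}{2+\alpha\kappa}\le\frac{\mu^2}{2\kappa^2}.
\]
Theorem~\ref{thm:main} gives the rate $1/2$ for any $\kappa$, once $\alpha\mu>1/2$ and $\beta$ is large enough.
\end{remark}

\subsection{Sharpness}

Fix $\alpha,\beta,\mu,\kappa_2,\kappa_3,\lambda_2>0$ and $\nu\ge0$. Let $\mathcal P$ be the class of all aggregative variational inequalities with constants $\mu,\kappa_2,\kappa_3$ and asymmetry at most $\nu$, on graphs satisfying \textbf{A5} with connectivity $\lambda_2$. The number of players and the dimensions are arbitrary. Let $\mathcal P_g\subseteq\mathcal P$ consist of the games.

The \emph{worst-case rate} $r(\cdot)$ of a class is the supremum of those $\gamma$ for which every solution of \eqref{eq:alg}, for every member of the class, satisfies $\|x(t)-x^*\|=O(e^{-\gamma t})$.

\begin{theorem}\label{thm:sharp}
\leavevmode
\begin{enumerate}[(a)]
\item If \eqref{eq:new} holds, then $r(\mathcal P)=\min\{\gamma^*,\frac12\}$. If $\alpha c\sqrt{\mu^2+\nu^2}>\mu b$, then some member of $\mathcal P$ has an unbounded solution.
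\item Let $\nu<c$. If \eqref{eq:new} holds, then
\[
\min\{\gamma^*(c),\tfrac12\}\le r(\mathcal P_g)\le\min\{\gamma^*(c-\nu),\tfrac12\}.
\]
If $\alpha(c-\nu)\sqrt{\mu^2+\nu^2}>\mu b$, then some quadratic game in $\mathcal P_g$ has an unbounded solution.
\end{enumerate}
In particular, for $\nu=0$ statement (a) holds within the class of potential games.
\end{theorem}

The proof uses two constructions. In both, $G$ is Lipschitz in $x$ and $\varphi$ is linear, so the games constructed satisfy all the assumptions of \cite{LYHP} for some $\kappa_1$. The first construction tunes a digraph to resonate with the players. Put
\[
H(s)=\frac{\alpha s}{s+\alpha\mu-\ii\alpha\nu}.
\]

\begin{lemma}\label{lem:res}
Let $(\mathcal Q,c')=(\mathcal P,c)$, or let $\nu<c$ and $(\mathcal Q,c')=(\mathcal P_g,c-\nu)$. Let $s_0=-\gamma+\ii\omega$ with $\gamma<\min\{\alpha\mu,b\}$. Let $\zeta\in\C$ have modulus one, and be real if $\nu=0$. Suppose that
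\begin{equation}\label{eq:res}
c'\re\big(-\zeta H(s_0)\big)>b-\gamma .
\end{equation}
Then some unconstrained member of $\mathcal Q$ with linear $G$ and $\varphi$ has a solution for which $\|x(t)-x^*\|$ is not $O(e^{-\gamma't})$ for any $\gamma'>\gamma$.
\end{lemma}

\begin{proof}
Identify $\R^2$ with $\C$. For a large integer $k$, take $N=k^2$ players $(l,j)$, with group $l\in\{1,\dots,k\}$ and position $j\in\mathbb Z/k\mathbb Z$. Put
\[
\varpi=e^{2\pi\ii/k},\qquad\mu_k=\mu+2c/k,\qquad\nu_k=\max\{\nu-2c/k,0\}.
\]
Let $(\nu',\nu'')=(\nu_k,0)$ for $\mathcal P$ and $(\nu',\nu'')=(0,\nu_k)$ for $\mathcal P_g$. Set $\tau=\nu''/c$ and $c_k=c-\nu''$, so that $c_k\to c'$.

\emph{The problem.} Let $\Omega_{lj}=\C$. The aggregate lies in $\C^{k+1}$, with basis $e_0,\dots,e_k$ and coordinates $\eta^0,\dots,\eta^k$. Define
\begin{align*}
\varphi_{lj}(u)&=\kappa_3u\big(\sqrt\tau\,\varpi^{-j}e_0+\sqrt{1-\tau}\,e_l\big),\\
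B_{lj}\eta&=\kappa_2\big(-\ii\sqrt\tau\,\varpi^j\eta^0+\zeta\sqrt{1-\tau}\,\eta^l\big),\\
G_{lj}(u,\eta)&=(\mu_k-\ii\nu')u+B_{lj}\big(\eta-\varphi_{lj}(u)/N\big).
\end{align*}
Then \textbf{A4} holds. If $\nu'=0$, so does \textbf{A2}, with
\[
\vartheta_{lj}(u,\sigma)=\tfrac{\mu_k}2|u|^2+\re\big[\bar u\,B_{lj}(\sigma-\varphi_{lj}(u)/N)\big].
\]
Let $P_0$ be the orthogonal projector onto the complex span of $(\varpi^j)_{l,j}$, and let $P_1$ average within each group. Since $B_{lj}\varphi_{l'j'}(u)=(-\ii\nu''\varpi^{j-j'}+\zeta c_k\delta_{ll'})u$, the matrix of $F$ is
\[
\mu_kI_N-\ii(\nu'I_N+\nu''P_0)+\Big[\frac{\zeta c_k}kP_1-\frac{\zeta c_k-\ii\nu''}NI_N\Big].
\]
The bracket has norm at most $2c/k$, and it is Hermitian if $\nu=0$. For large $k$, therefore, $F$ is $\mu$-strongly monotone with asymmetry at most $\nu$, and $x^*=0$.

\emph{The graph.} Put
\[
D=\mu_k-\ii\nu_k-\frac{\zeta c_k-\ii\nu''}N,\qquad\lambda=-s_0-\frac{\alpha\zeta c_ks_0}{s_0+\alpha D}.
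\]
As $k\to\infty$, $\lambda$ tends to $-s_0-c'\zeta H(s_0)$, whose real part exceeds $b$ by \eqref{eq:res}. The numbers $1-\varpi^{\pm1}$ have arguments $\mp(\pi/2-\pi/k)$. So, for large $k$, we have $\re\lambda>b$ and there are $w_\pm\ge0$ with
\[
\lambda/\beta=\lambda_2+w_+(1-\varpi)+w_-(1-\varpi^{-1}).
\]
Give every ordered pair of distinct players the weight $\lambda_2/N$, and add $w_\pm$ to the edge from $(l,j\pm1)$ to $(l,j)$. This graph satisfies \textbf{A5}. The added Laplacian has positive semidefinite symmetric part and vanishes on vectors that are constant in each group, so the connectivity is exactly $\lambda_2$. The vector $u^{(l)}$ equal to $\varpi^j$ on group $l$ and zero elsewhere satisfies $\beta Lu^{(l)}=\lambda u^{(l)}$.

\emph{The solution.} Take $x_{lj}=\varpi^jX$. Let coordinate $0$ of $\theta$ vanish, and let its coordinate $l$, as a vector over the players, be $\kappa_3\sqrt{1-\tau}\,\Theta u^{(l)}$. Coordinate $0$ of $\varphi_{lj}(x_{lj})$ is the same for all players. Hence \eqref{eq:alg} reduces to
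\[
\dot X=-\alpha\big(DX+\zeta c_k(X+\Theta)\big),\qquad\dot\Theta=-\lambda(X+\Theta).
\]
For $X(0)=1$ and $\Theta(0)=0$, the Laplace transform of $X$ is
\begin{equation}\label{eq:lap}
\frac{s+\lambda}{(s+\alpha D)(s+\lambda)+\alpha\zeta c_ks}.
\end{equation}
At $s_0$ the denominator vanishes, while the numerator has real part above $b-\gamma>0$. So $s_0$ is a pole, which proves the claim.
\end{proof}

The second construction shows that the cap $1/2$ is a real effect of the constraints. It interpolates a convex cost along a rotating trajectory, an idea used for cycles of the heavy-ball method in \cite{GTD}. Here the trajectory is a shrinking spiral, and the strategy set has to be built as well.

\begin{lemma}\label{lem:spiral}
For each $\gamma\in(\frac12,1)$, some potential game in $\mathcal P_g$ has a solution with $\|x(t)-x^*\|=e^{-\gamma t}\|x(0)-x^*\|>0$.
\end{lemma}

\begin{proof}
\emph{Step 1: a scalar profile.} For $s\in\R$ let
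\[
W(s)=(1-e^{-\gamma s})^2,\qquad E(s)=1-e^{-s}+\frac{e^{-2\gamma s}-1}{2\gamma}.
\]
We have $E(0)=0$, and $E'(s)=e^{-s}-e^{-2\gamma s}$ has the sign of $s$. The ratio $E/W$ has positive limits at $0$ and at $\pm\infty$. Hence $E\ge2\delta W$ for some $\delta>0$.

We claim that there is a trigonometric polynomial $f\ge0$ with
\begin{equation}\label{eq:f}
f(0)=0,\qquad\int_{-\infty}^0e^{(1-\gamma)s}f(s)\,ds=1,\qquad\int_0^\infty\frac{e^{-\gamma s}f(s)}{W(s)}\,ds\le\delta .
\end{equation}
Take $f(s)=\sin^2(\pi s/P)K_M(s+1)$, where $K_M$ is the Fej\'er kernel of order $M$ and period $P>2$. In each integral, the factor multiplying $K_M(s+1)$ has a $P$-periodization that is bounded, and continuous at $-1$. By Fej\'er's theorem, as $M\to\infty$ the ratio of the second integral to the first tends to
\[
\sum_{j\ge1}\frac{e^{-\gamma(jP-1)}}{W(jP-1)}\Big/\sum_{j\le0}e^{(1-\gamma)(jP-1)} .
\]
This tends to zero as $P\to\infty$. Choosing $P$, then $M$, and then rescaling $f$ gives \eqref{eq:f}.

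Let $\chi(s)=e^{-s}\int_{-\infty}^se^{(1-\gamma)u}f(u)\,du$. Then $e^{\gamma s}\chi(s)$ is a trigonometric polynomial, and
\begin{equation}\label{eq:chi}
\chi(0)=1,\qquad\chi'(0)=-1,\qquad\chi+\chi'=e^{-\gamma s}f\ge0,\qquad\chi(s)-e^{-s}\le\delta W(s).
\end{equation}
The last inequality is immediate for $s\le0$. For $s>0$, its left-hand side is at most $\int_0^se^{-\gamma u}f(u)\,du$, and we use \eqref{eq:f} and the monotonicity of $W$ on $[0,\infty)$.

\emph{Step 2: the strategy set.} Let $\xi(t)$ list the constant $1$ and the cosine and sine of each harmonic of $e^{\gamma t}\chi(t)$. Then $\xi(t)=U(t)\xi(0)$ for a one-parameter group $U$ of orthogonal matrices. Put $u(t)=e^{-\gamma t}\xi(t)$ and $p=u+\dot u$. Choose $h_0$ with $h_0^Tu(s)=\chi(s)$ for all $s$, and put $h(t)=e^{-\gamma t}U(t)h_0$.

Let $\Omega_0$ be the closed convex hull of $p(\R)$. It contains $0$. As $\gamma<1$, it also contains $u(t)=\int_{-\infty}^te^{s-t}p(s)\,ds$. By \eqref{eq:chi},
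\[
h(t)^Tp(t+s)=e^{-2\gamma t}(\chi+\chi')(s)\ge0,
\]
with equality at $s=0$. So \eqref{eq:proj} gives
\begin{equation}\label{eq:normal}
P_{\Omega_0}(p(t)-Kh(t))=p(t)\qquad\text{for all }K\ge0 .
\end{equation}

\emph{Step 3: the cost.} Put $g=Kh-\dot u-\alpha\mu u$ and $\psi(t)=-e^{-2\gamma t}g(0)^T\dot u(0)/(2\gamma)$. Then
\[
\psi(s)-\psi(0)-g(0)^T(u(s)-u(0))=K\big(E(s)+e^{-s}-\chi(s)\big)+E_1(s).
\]
Here $E_1$ is smooth and independent of $K$, with $E_1(0)=E_1'(0)=0$ and $E_1(s)=O(1+e^{-2\gamma s})$. So $|E_1|\le C_1W$, and the displayed quantity is at least $(K\delta-C_1)W$. Fix $K$ with $K\delta>C_1$. Smoothness and the growth of $g$ likewise give $\|g(s)-g(0)\|^2\le C_2W(s)$.

Thus the inequality of Lemma~\ref{lem:ext} holds, with one $\varepsilon$, for all pairs $u(0),u(s)$. Shifting both times by $t$ multiplies both sides by $e^{-2\gamma t}$, so it holds for all pairs on the injective curve $u$. We obtain a convex $\Phi$ with Lipschitz gradient and $\nabla\Phi(u(t))=g(t)$. Letting $t\to\infty$ gives $\nabla\Phi(0)=0$.

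Give every player the set $\Omega_0$, the map $\varphi_i=0$ and the cost $J=\Phi/\alpha+\frac\mu2\|\cdot\|^2$, on any graph allowed in $\mathcal P$. This is a potential game in $\mathcal P_g$ with $x^*=0$. Since $u-\alpha\nabla J(u)=p-Kh$, equation \eqref{eq:normal} shows that $x_i=u$, $\theta_i=0$ solves \eqref{eq:alg}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
The lower bounds on $r$ follow from Theorem~\ref{thm:main}, and $r\le\frac12$ follows from Lemma~\ref{lem:spiral}. Let $(\mathcal Q,c')$ be as in Lemma~\ref{lem:res}.

Assume \eqref{eq:new}. By \eqref{eq:gstar} for $c'$, we can take $\gamma\in(\gamma^*(c'),\min\{\alpha\mu,b\})$ arbitrarily close to $\gamma^*(c')$, with $\rho=\alpha c'/(b-\gamma)\ne1$.
\begin{itemize}
\item If $\rho>1$, then \eqref{eq:res} holds for $\zeta=-1$ and large $\omega$, because $H(s_0)\to\alpha$.
\item If $\rho<1$, the second inequality in \eqref{eq:adm} is strictly reversed. So $\Delta<0$ in Lemma~\ref{lem:alg}, with $\bar\mu=\alpha\mu-\gamma$ and $\bar\nu=\alpha\nu$. Take $\omega=\alpha\nu/(1-\rho^2)$. Identity \eqref{eq:square} with $X=\omega$ and $Y=1$ gives $|s_0+\alpha\mu-\ii\alpha\nu|<\rho|s_0|$, that is, $c'|H(s_0)|>b-\gamma$. So \eqref{eq:res} holds for $\zeta=-\overline{H(s_0)}/|H(s_0)|$, which is real if $\nu=0$.
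\end{itemize}
In both cases Lemma~\ref{lem:res} gives $r(\mathcal Q)\le\gamma$. Hence $r(\mathcal Q)\le\gamma^*(c')$.

Now assume $\alpha c'\sqrt{\mu^2+\nu^2}>\mu b$. If $\nu=0$, take $\zeta=-1$ and $\omega$ large. If $\nu>0$, take $\omega=\alpha(\mu^2+\nu^2)/\nu$, for which $|H(\ii\omega)|=\alpha\sqrt{\mu^2+\nu^2}/\mu$, and choose $\zeta$ as in the second case above. Then \eqref{eq:res} holds at $\gamma=0$, and by continuity at some $\gamma<0$. Lemma~\ref{lem:res} with $\gamma'=0$ gives an unbounded solution.
\end{proof}

For games, the results can be stated without reference to $\nu$.

\begin{corollary}\label{cor:games}
Consider all games and graphs satisfying \textbf{A1}--\textbf{A5} with given $\mu,\kappa_2,\kappa_3,\lambda_2$, and put
\[
\ell=\frac{\alpha c\sqrt{\mu^2+c^2}}{\mu\beta\lambda_2}.
\]
\begin{enumerate}[(a)]
\item If $\ell<1$, every solution converges exponentially to the Nash equilibrium.
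\item If $\ell>4$, or if $\alpha c>\beta\lambda_2$, some quadratic game has an unbounded solution.
\item If $\ell\le\frac12$, the worst-case rate lies between $\min\{\frac12,\frac14\alpha\mu,\frac14\beta\lambda_2\}$ and $\min\{\frac12,\alpha\mu,\beta\lambda_2\}$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (a) is Theorem~\ref{thm:main} with $\nu=c$. Part (b) is Theorem~\ref{thm:sharp}(b) with $\nu=c/2$ and with $\nu=0$. The upper bound in (c) follows from Theorem~\ref{thm:sharp}(b) with $\nu=0$ and \eqref{eq:gstar}.

For the lower bound, take $\nu=c$ and $\gamma=\frac14\min\{\alpha\mu,b\}$. Then $\rho=\alpha c/(b-\gamma)\le\frac23\mu/\sqrt{\mu^2+c^2}$, so $1-\rho^2\ge c^2/(\mu^2+c^2)$. Hence
\[
\rho^2\gamma^2+\frac{\rho^2\alpha^2c^2}{1-\rho^2}\le\Big(\frac1{36}+\frac49\Big)\alpha^2\mu^2<\frac9{16}\alpha^2\mu^2\le(\alpha\mu-\gamma)^2,
\]
and $\gamma$ is admissible.
\end{proof}

\begin{remark}
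As $c/\mu\to0$, parts (a) and (b) of Corollary~\ref{cor:games} meet. As $c/\mu\to\infty$, Theorem~\ref{thm:main} is asymptotically exact for two players on an undirected graph. To see this, take $x_i\in\C$, $\varphi_i(x_i)=x_i$ and
\[
G_i(x_i,\eta_i)=\mu x_i+\ii c(\eta_i-x_i/2).
\]
This is a game with $\nu=c/2$. For $x=(X,-X)$, formula \eqref{eq:lap} holds with $\lambda=b$, $D=\mu-\ii c/2$ and $\zeta c_k=\ii c$. Let $0<\varepsilon<1$ and
\[
\frac\mu c=\frac{\varepsilon}{1+\varepsilon^2},\qquad\frac{\alpha c}b=\frac{2\varepsilon(1+\varepsilon^2)}{1-\varepsilon^2}.
\]
Then $\ii\varepsilon b$ is a pole, so the solution does not converge. The ratio of the two sides of \eqref{eq:new} tends to $1$ as $\varepsilon\to0$.
\end{remark}

\section{Numerical Example}

We evaluate the bounds for the $20$-player Cournot game of \cite{LYHP}, whose reported constants are $\mu=0.1770$, $\kappa_1=0.2199$, $\kappa_2=0.0030$ and $\kappa_3=1$. We take $\nu=c$ and $\beta=1$, and use two of the graphs considered there. The value $\lambda_2=0.2872$ is from the first arXiv version of \cite{LYHP}, and the directed cycle has $\lambda_2=1-\cos(\pi/10)$. The entries below are rounded values of the formulas, not simulation results. Rates refer to $\|x-x^*\|$.

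\begin{center}
\begin{tabular}{lc|cc|ccc}
&&\multicolumn{2}{c|}{bound on $\alpha$}&\multicolumn{3}{c}{rate at $\alpha=3$}\\
graph&$\lambda_2$&\eqref{eq:old}&\eqref{eq:new}&\cite{LYHP}&Theorem~\ref{thm:main}&$b-\alpha c$\\\hline
original&0.2872&5.85&95.7&0.097&0.277&0.278\\
directed cycle&0.04894&1.52&16.3&not covered&0.0399&0.03994
\end{tabular}
\end{center}

By Theorem~\ref{thm:sharp}, no guarantee based only on $\mu,\kappa_2,\kappa_3,\lambda_2$ can exceed the last column. For the connectivity of the cycle, $\alpha/\beta\le16.31$ ensures convergence, while for $\alpha/\beta\ge16.32$ some game and graph with these four constants give an unbounded solution. Our guarantees are unchanged if each player adds a continuously differentiable convex function of its own decision to its cost.

\section{Conclusions}

Projected gradient play with average tracking converges exponentially under one condition on the ratio of its gains, and no Lipschitz constant of the pseudo-gradient is needed. Apart from the case of equality in \eqref{eq:new}, the worst-case gain region and rate have been determined exactly for potential games and for aggregative variational inequalities. For non-potential games the threshold is known within a factor of four, and its exact value remains open.

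\end{document}
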